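# Skew-normal and skew-t kernel density estimation with one slant per observation: sharp rates for the mean integrated squared error

Claude

*Autonomous unpublished manuscript*

## Abstract

A product kernel density estimator (KDE) with skew-normal or skew-$t$ kernels has a first-order bias when all observations share the same nonzero slant. Its approximate mean integrated squared error (MISE) is then at best of order $n^{-2/(d+2)}$. We keep the kernels, their centres, the equal weights and the common bandwidth, but give each observation its own slant.

For skew-normal kernels, and for skew-$t$ kernels with fixed degrees of freedom $\nu>5$, we find the best worst-case MISE of such estimators over Sobolev balls of smoothness $s>0$ and sufficiently large radius. The densities are supported in a cube and may vanish inside it. The exact order is $n^{-2s/(2s+d)}+n^{-10/(2d+5)}$. If $(2d-5)s<5d$, which covers every $s$ when $d\le2$, the unrestricted minimax risk is attained together with its constant. For a finite normal mixture, and $\nu>d+3$ in the skew-$t$ case, the MISE is $O(n^{-1}(\log n)^{d/2})$ in every dimension. The estimator that achieves these bounds uses only $2d$ fixed kernels.

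**Keywords:** Asymmetric kernels, Kernel density estimation, Minimax risk, Optimum bandwidth, Skew-normal distribution, Skew-$t$ distribution.

## 1 Introduction

Salehi, Bekker and Arashi (2023) built a $d$-variate KDE from products of skew-normal (SN) or skew-$t$ (ST) densities, with one slant for each coordinate. For a common bandwidth $h$ and a normal target, their Theorem 1 gives an approximate MISE of the form

$$
\frac{c_0}{nh^d}+c_1h^2+c_2h^4, \tag{1}
$$

where $c_1>0$ as soon as one slant is nonzero. The minimum of (1) has order $n^{-2/(d+2)}$, which is slower than the order $n^{-4/(d+4)}$ of the normal kernel. No fixed choice of slants improves on the latter order, because symmetrizing a fixed kernel never increases the MISE (see Cline, 1988).

Faster rates with nonnegative kernels have been obtained by moving or reweighting the data. Samiuddin and El-Sayyad (1990) and Choi and Hall (1999) reduce the bias by shifting the observations, and Hall and Minnotte (2002) reach arbitrarily high order in this way. Epstein et al (2025) obtain $n^{-8/(d+8)}$ when the score of the density is known. Doosti and Hall (2016) perturb the data so that a positive KDE comes close to a high-order pilot estimator, and we borrow their use of a pilot.

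For asymmetric kernels, Rattihalli and Patil (2021) consider data-dependent choices, and Ouimet (2026) studies when the gamma KDE is minimax. Skewness that changes with the location also underlies the Barker proposal for Monte Carlo sampling (Livingstone and Zanella, 2022). We know of no earlier result that determines the best risk available to SN or ST kernels with data-driven slants.

This paper determines that risk over Sobolev balls of densities supported in a cube, for SN kernels and for ST kernels with fixed $\nu>5$. No observation is moved or reweighted, and no lower bound on the density is assumed. For smoothness $s>5/2$, a large enough radius, and $n^{-1/d}\le h\le1$ (with $h\ge n^{-1/3}$ if $d=1$), the counterpart of (1) is

$$
n^{-2s/(2s+d)}+h^5+\frac1{(nh^d)^2}, \tag{2}
$$

and this order is exact. The first term is the minimax rate for all estimators. The second is caused by quadratic zeros of the density, and the third by sparsely sampled regions. Thus the slants can cancel sampling noise as well as bias. The lower bound covers every rule for choosing the slants and the bandwidth.

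Three older ideas enter the proofs. Lemma 1 is in the spirit of the inequalities of Glaeser (1963) and Ghisi and Gobbino (2013) for functions near their zeros. Lemma 2 uses a dyadic decomposition familiar from empirical optimal transport (Fournier and Guillin, 2015). Lemma 3 uses iterated rounding as in Beck and Fiala (1981); Turner, Liu and Rigollet (2021) apply a related Carathéodory argument to weighted KDEs.

Section 2 defines the estimator. Section 3 bounds its MISE and finds an optimal bandwidth. Section 4 discusses the results, and the proofs are in the Appendix.

## 2 A KDE with one slant per observation

Let $\mathbf X_1,\dots,\mathbf X_n$ be a random sample from a density $f$ on $\mathbb R^d$. Write $P$ for its distribution and $P_n$ for the empirical distribution. Fix $\nu\in(5/2,\infty]$. The SN kernel ($\nu=\infty$) and the ST kernel ($\nu<\infty$) with slant $\lambda$ are

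$$
\kappa_\lambda(z)=2\phi(z)\Phi(\lambda z),\qquad
\kappa_\lambda(z)=2t(z;\nu)\,T\Big(\lambda z\sqrt{\tfrac{\nu+1}{\nu+z^2}};\nu+1\Big),
$$

with the usual normal and Student densities and distribution functions. The limits $\lambda=\pm\infty$ are allowed. Every $\kappa_\lambda$ has even part $k:=\kappa_0$, so $0\le\kappa_\lambda\le2k$.

A *skew KDE* is an estimator

$$
\hat f(\mathbf x)=\frac1n\sum_{i=1}^n\prod_{j=1}^d\frac1{h_j}\,\kappa_{\lambda_{ij}}\Big(\frac{x_j-X_{ij}}{h_j}\Big), \tag{3}
$$

in which the bandwidths $h_j>0$ and the slants $\lambda_{ij}$ may depend on the data. Salehi et al (2023) take $\lambda_{ij}=\lambda_j$. Our upper bounds use a nonrandom common bandwidth $h_j=h\le1$.

Put $\ell=\kappa_1-k$ and

$$
K_0(\mathbf z)=\prod_{l=1}^dk(z_l),\qquad K_j(\mathbf z)=\ell(z_j)\prod_{l\ne j}k(z_l),\quad j=1,\dots,d.
$$

Let $\mathcal V=\{\pm\mathbf e_1,\dots,\pm\mathbf e_d\}$, and let $\mathcal B$ be its convex hull. The slant vector $\pm\mathbf e_j$ gives the product kernel $K_0\pm K_j$. Hence the convex hull of the skew KDEs with slant vectors in $\mathcal V$ is

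$$
\mathcal C=\Big\{\frac1{nh^d}\sum_{i=1}^n\Big(K_0+\sum_{j=1}^db_{ij}K_j\Big)\Big(\frac{\cdot-\mathbf X_i}{h}\Big):\ \mathbf b_1,\dots,\mathbf b_n\in\mathcal B\Big\}.
$$

We write $\|\cdot\|$ for the norm of $L^2(\mathbb R^d)$, so that $\operatorname{MISE}\hat f=\mathrm E\|\hat f-f\|^2$.

**Algorithm 1: The fitted-slant KDE**

1. Take a bandwidth $h$ and a pilot estimator $\tilde f$ with values in $L^2(\mathbb R^d)$. The pilot may use the same sample and may be negative.
2. Compute the $L^2$ projection $f^\dagger$ of $\tilde f$ onto $\mathcal C$.
3. Return the skew KDE $\hat f_h$ with bandwidth $h$ and slant vectors in $\mathcal V$ that is closest to $f^\dagger$, breaking ties in a fixed order.

Step 2 is a convex quadratic programme. The search in Step 3 may be replaced by the rounding procedure in the proof of Lemma 3, with the same guarantees. When $d=1$, the algorithm only decides whether each kernel leans to the left or to the right.

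## 3 The MISE and an optimal bandwidth

Let $\mathcal Fw(\mathbf t)=\int e^{\mathrm i\mathbf t\cdot\mathbf x}w(\mathbf x)\,d\mathbf x$ and $\|f\|_{H^s}^2=(2\pi)^{-d}\int(1+|\mathbf t|^2)^s|\mathcal Ff|^2$. Put

$$
\eta=\frac1{nh^d},\qquad \pi_a=P\big(\mathbb R^d\setminus[-a,a]^d\big),\quad a\ge1.
$$

### 3.1 A given density

For $\sigma>0$, we say that $f$ satisfies $(A_\sigma)$ if $\|f\|_{H^\sigma}\le L$ and, for every $\varepsilon\in(0,1]$, there is a constant $L_\varepsilon$ such that

$$
\big\|\big(|f(\cdot+\mathbf z)-f|-\varepsilon f\big)_+\big\|\le L_\varepsilon|\mathbf z|^\sigma\qquad\text{for all }\mathbf z\in\mathbb R^d. \tag{4}
$$

Condition (4) restricts only those increments that are large relative to $f$. Up to $\sigma=5/2$, it follows from smoothness and nonnegativity.

**Lemma 1** *Let $s>0$, $s\ne5/2$. Every density with $\|f\|_{H^s}\le L$ satisfies $(A_\sigma)$ for $\sigma=\min(s,5/2)$, with $L_\varepsilon$ depending only on $\varepsilon$, $s$ and $L$.*

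In the rest of this subsection, $C$ depends only on $d$, $\nu$, $\sigma$ and the constants in $(A_\sigma)$. The next two lemmas control Steps 2 and 3 of Algorithm 1.

**Lemma 2** *Let $f$ satisfy $(A_\sigma)$, and let $\nu>\sigma+5/2$. Put $\beta=0$ if $\sigma>d/2$ and $\beta=1$ otherwise. For every $a\ge1$ and every integer $M\ge0$ with $2^Mh\le1$,*

$$
\begin{aligned}
\{\mathrm E\operatorname{dist}^2(f,\mathcal C)\}^{1/2}\le C\Big[&h^\sigma+(\eta\pi_a)^{1/2}+(2^{-Md}\eta)^{1/2}\\
&+\sum_{m=0}^M\Big\{a^{d/2}\eta\,2^{m(3/2-d)}+\big(a^{d/2}\eta h^\sigma2^{m(\sigma+\beta-d)}\big)^{1/2}\Big\}\Big].
\end{aligned} \tag{5}
$$

**Lemma 3** *For every density, every pilot and every $a\ge1$, we have $\mathrm E\|\hat f_h-f^\dagger\|^2\le C(a^d\eta^2+\eta\pi_a)$, where $C$ depends only on $d$ and $\nu$.*

**Theorem 1** *Let $f$ satisfy $(A_\sigma)$, where $\sigma>1$ and $\sigma\ne d$, and let $\nu>\sigma+5/2$. Let $0<h\le1$, with $nh^3\ge1$ if $d=1$. Then, for every pilot $\tilde f$ and every $a\ge1$,*

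$$
\{\operatorname{MISE}\hat f_h\}^{1/2}\le\{\operatorname{MISE}\tilde f\}^{1/2}+C\Big\{h^{2\sigma}+\frac{a^d}{(nh^d)^2}+\frac{\pi_a}{nh^d}+\frac{a^d}n\Big\}^{1/2}.
$$

The following consequence includes the normal target for which (1) was derived. It uses the spectral cut-off estimator, whose Fourier transform is the empirical characteristic function restricted to $|\mathbf t|\le\Omega$.

**Corollary 1** *Let $f$ be a finite mixture of nonsingular normal densities, and let $\nu>d+3$. Take $h=n^{-1/(2d+1)}$ and the spectral cut-off pilot with $\Omega=C_f\sqrt{\log n}$, where $C_f$ is large enough. Then*

$$
\operatorname{MISE}\hat f_h=O\big(n^{-1}(\log n)^{d/2}\big).
$$

### 3.2 Sobolev classes

Let $\Sigma(s,L)$ be the set of densities supported in $[-1,1]^d$ with $\|f\|_{H^s}\le L$. We compare three minimax values of the MISE over this set:

- $R_n$, taken over all estimators;
- $R_n^{\rm sk}$, taken over all skew KDEs (3);
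- $R_n^{\rm sk}(h)$, taken over skew KDEs with $h_1=\dots=h_d=h$.

For sufficiently large $L$, it is classical that

$$
R_n\asymp n^{-2s/(2s+d)}. \tag{6}
$$

The upper bound comes from the spectral cut-off estimator, and the lower bound from Assouad's lemma; see Hasminskii and Ibragimov (1990) and Tsybakov (2009).

To bound $R_n^{\rm sk}$ from below, fix a $C^\infty$ density $p$ supported in $[-1/4,1/4]$ with $p(x)=x^2$ for $|x|\le1/8$. Fix also a $C^\infty$ density $p_1$ supported in $[1/2,3/4]^d$, and put

$$
f_\tau(\mathbf x)=(1-\tau)\prod_{j=1}^dp(x_j)+\tau p_1(\mathbf x),\qquad 0\le\tau\le1/2.
$$

These densities belong to $\Sigma(s,L)$ when $L$ is large enough.

**Lemma 4** *Write $\bar h=\max_jh_j$. There are constants $c,h_0>0$ and $c_*\in(0,1/2]$ for which the following hold when $f=f_\tau$.*

*(i) For each $\tau\in[0,1/2]$, with probability at least $3/4$, all choices of slants and bandwidths in (3) satisfy $\|\hat f-f\|^2\ge c\min(1,\bar h)^5$.*

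*(ii) Let $n^{-1/d}\le h_*\le h_0$ and $\tau=c_*/(nh_*^d)$. With probability at least $3/4$, all choices with $\bar h\le h_*$ satisfy $\|\hat f-f\|^2\ge c(nh_*^d)^{-2}$.*

**Theorem 2** *Let $5<\nu\le\infty$ and $s>0$, and let $L$ be large enough in terms of $s$ and $d$. The following hold as $n\to\infty$.*

*(a) If $s>5/2$, then*

$$
R_n^{\rm sk}(h)\asymp n^{-2s/(2s+d)}+h^5+(nh^d)^{-2},
$$

*uniformly in $n^{-1/d}\le h\le1$ when $d\ge2$, and in $n^{-1/3}\le h\le1$ when $d=1$.*

*(b) For every $s>0$,*

$$
R_n^{\rm sk}\asymp n^{-2s/(2s+d)}+n^{-10/(2d+5)}.
$$

*(c) If $(2d-5)s<5d$, then $R_n^{\rm sk}/R_n\to1$.*

*All the upper bounds are attained by Algorithm 1 with an asymptotically minimax pilot.*

**Remark 1** For $s>5/2$, the upper bounds in (b) and (c) are attained with

$$
h_{\rm opt}=n^{-2/(2d+5)}.
$$

This bandwidth does not involve $s$ or $L$. The smoothness enters only through the pilot.

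**Remark 2** Under the assumptions of Theorem 2, skew KDEs attain the minimax rate for every $s$ when $d\le2$. When $d\ge3$, they do so if and only if $s\le5d/(2d-5)$. This threshold equals $15$, $20/3$ and $5$ for $d=3$, $4$ and $5$. It exceeds $5/2$ in every dimension $d\ge3$, whereas a fixed nonnegative kernel gains nothing beyond $s=2$.

## 4 Conclusion and discussion

A slant shared by all observations introduces the term $h^2$ in (1). With one slant per observation, the same kernels achieve (2) under the conditions of Theorem 2(a), and no choice of slants does better. The resulting estimator is always a smooth probability density. It matches the unrestricted minimax risk in the range given by Theorem 2(c).

The results have some limits. The degrees of freedom are fixed and common to all kernels. The two-sided bounds concern densities supported in a cube; for other densities we prove only the upper bound of Theorem 1. At $s=5d/(2d-5)$ we determine the rate but not the constant. We have not studied finite-sample performance or the effect on clustering.

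## Appendix

### Proof of Lemma 1

We may assume $s\le3$. For $|\mathbf z|>1$ the left side of (4) is at most $2L$, so let $0<|\mathbf z|\le1$.

*Step 1: An inequality for sequences.* Let $(y_i)_{i\in\mathbb Z}$ be nonnegative and square summable. Put

$$
D_i=y_{i+1}-y_i,\qquad b_i=D_{i+1}-D_i,\qquad S=\{i:|D_i|>\varepsilon y_i\}.
$$

Let $V(b)^2$ be the supremum of $\sum_l|b_{i_{l+1}}-b_{i_l}|^2$ over finite increasing sequences of indices. We claim that

$$
\sum_{i\in S}D_i^2\le C_\varepsilon V(b)^2. \tag{7}
$$

Put $N=\lceil2/\varepsilon\rceil$ and $B_i=\max_{|l-i|\le N}|b_l|$. Moving $N$ steps from $i$ in the descending direction gives

$$
0\le y_i-N|D_i|+N^2B_i.
$$

For $i\in S$ we have $y_i\le N|D_i|/2$, and therefore $|D_i|\le2NB_i$.

Now let $i,i'\in S$ with $i'-i\ge8N$, and let $\omega$ be the oscillation of $b$ on $[i-N,i'+N]$. Suppose that $B_i>3\omega$. Then $b$ has constant sign on this interval, and its absolute values lie in $[2B_i/3,4B_i/3]$. Hence

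$$
\tfrac{16}3NB_i\le|D_{i'}-D_i|\le2N(B_i+B_{i'})\le\tfrac{14}3NB_i,
$$

which is impossible. Thus $B_i\le3\omega$.

Split $S$ into residue classes modulo $8N$. In each class take $i'$ to be the successor of $i$. The corresponding intervals form two families of disjoint intervals, so their squared oscillations sum to at most $2V(b)^2$. If a class has a last element $i$, then $B_i\le\sup|b|\le V(b)$, because $b$ tends to zero at infinity. This proves (7).

*Step 2: A bound for $V$.* Let $A_mb$ be the sequence obtained by averaging $b$ over dyadic blocks of length $2^m$. Then $b=\sum_{m\ge0}(A_mb-A_{m+1}b)$ pointwise. The $m$th summand is constant on blocks of length $2^m$. By the Cauchy–Schwarz inequality, its block values have squared sum at most $2^{-m}\sum_i|b_{i+2^m}-b_i|^2$. For a blockwise constant sequence, $V$ is at most twice the $\ell^2$ norm of the block values. Since $V$ is a lower semicontinuous seminorm,

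$$
V(b)\le2\sum_{m\ge0}2^{-m/2}\Big(\sum_i|b_{i+2^m}-b_i|^2\Big)^{1/2}. \tag{8}
$$

*Step 3: Integration.* Apply (7) and (8) to $y_i=f(\mathbf x+i\mathbf z)$, and integrate over the slab $\{0\le\mathbf x\cdot\mathbf z<|\mathbf z|^2\}$. Its translates by $i\mathbf z$ tile $\mathbb R^d$. Write $\Delta_{\mathbf z}f=f(\cdot+\mathbf z)-f$. By Minkowski's inequality, the left side of (4) is at most

$$
C_\varepsilon\sum_{m\ge0}2^{-m/2}\|\Delta_{2^m\mathbf z}\Delta_{\mathbf z}^2f\|.
$$

By Plancherel's theorem, the last norm is at most $CL|\mathbf z|^s$ if $s\le2$. If $2<s\le3$, it is at most $CL|\mathbf z|^2\min(1,2^m|\mathbf z|)^{s-2}$. The sum is therefore $O(|\mathbf z|^s)$ for $s<5/2$ and $O(|\mathbf z|^{5/2})$ for $s>5/2$. ∎

### Proof of Lemma 2

Fix $\varepsilon\in(0,1]$, to be chosen at the end. Constants written $C$ do not depend on $\varepsilon$, while those written $C_\varepsilon$ may.

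*Step 1: Two kernel identities.* We use two standard facts (Azzalini and Capitanio, 2014). First, an SN variable $Z$ with slant $1$ has characteristic function

$$
e^{-t^2/2}\Big(1+\mathrm i\sqrt{2/\pi}\int_0^{t/\sqrt2}e^{x^2/2}dx\Big).
$$

Second, $\kappa_1$ is the density of $WZ$, where $W=1$ for $\nu=\infty$, and otherwise $W=(\nu/\chi_\nu^2)^{1/2}$ is independent of $Z$. It follows that

$$
\mathcal Fk(t)=\mathrm Ee^{-W^2t^2/2},\qquad \mathcal F\ell(t)=\mathrm it\,q(t),\qquad
q(t)=\sqrt{2/\pi}\int_0^{1/\sqrt2}\mathrm E\big[We^{-(1-b^2)W^2t^2/2}\big]db.
$$

Both $\mathcal Fk$ and $q$ are even and strictly positive. Put $J=\lfloor\sigma+3/2\rfloor$. Since $\nu>J+1$, we have $\mathrm EW^{J+1}<\infty$. Thus $\mathcal Fk\in C^{J+1}$ and $q\in C^J$.

Let $\Theta(t)=t^2/2$ for $\nu=\infty$, and $\Theta(t)=\sqrt\nu|t|$ otherwise. For each $\alpha\ge0$ and for $|t|\ge1/2$, the expectation $\mathrm E[W^\alpha e^{-W^2t^2/2}]$ is comparable to a power of $|t|$ times $e^{-\Theta(t)}$. Indeed, for finite $\nu$ it is a multiple of a power of $|t|$ times a modified Bessel function of the second kind at $\sqrt\nu|t|$. Hence, for $|t|\ge1$ and $l\le J$,

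$$
|(\mathcal Fk)^{(l)}(t)|\le C|t|^Ce^{-\Theta(t)},\qquad
|q^{(l)}(t)|\le C|t|^Ce^{-\Theta(t/\sqrt2)},\qquad
q(t)\ge C^{-1}|t|^{-C}e^{-\Theta(t/\sqrt2)}. \tag{9}
$$

For the lower bound, restrict $b$ to within $1/(2t^2)$ of $1/\sqrt2$.

By (9), $\mathcal Fk/q$ and its first $J$ derivatives decay exponentially. Since $J>\sigma+1/2$, a function on $\mathbb R$ whose Fourier transform lies in $H^J$ is integrable against $(1+|z|)^\sigma$. Define $\psi_0$ by $\mathcal F\psi_0=\mathcal Fk/q$. Then

$$
-k'=\ell*\psi_0,\qquad \int(1+|z|)^\sigma|\psi_0(z)|\,dz<\infty. \tag{10}
$$

Next, let $\chi(\mathbf t)=\prod_l\chi_0(t_l)$, where $\chi_0:\mathbb R\to[0,1]$ is smooth, even, compactly supported and equal to $1$ on $[-1,1]$. For $j=1,\dots,d$, define $\psi_j$ on $\mathbb R^d$ by

$$
\mathcal F\psi_j(\mathbf t)=\chi(\mathbf t)\,\frac{1-\mathcal Fk(t_j)}{\mathrm it_jq(t_j)}\prod_{l>j}\frac1{\mathcal Fk(t_l)}.
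$$

This is a product of compactly supported univariate $C^J$ functions, and it vanishes at the origin. Thus $\int\psi_j=0$ and $\int(1+|\mathbf z|)^\sigma|\psi_j|<\infty$. A telescoping sum gives

$$
\sum_{j=1}^d\mathcal FK_j\,\mathcal F\psi_j=\chi\,(1-\mathcal FK_0). \tag{11}
$$

*Step 2: Duality.* For real $g$ with $\|g\|\le1$, put

$$
u(\mathbf y)=\int K_0(\mathbf z)g(\mathbf y+h\mathbf z)\,d\mathbf z,\qquad
v_j(\mathbf y)=\int K_j(\mathbf z)g(\mathbf y+h\mathbf z)\,d\mathbf z,\qquad v=\max_j|v_j|.
$$

The set $\mathcal C$ is compact and convex, and the maximum of $\langle\cdot,g\rangle$ over it is $P_n(u+v)$. Writing $\Gamma=P-P_n$ and $I=\int fv$, we obtain

$$
\operatorname{dist}(f,\mathcal C)=\sup_{\|g\|\le1}\big\{\langle f,g-u\rangle+\Gamma(u)+\Gamma(v)-I\big\}. \tag{12}
$$

We shall bound the first three terms by $C\varepsilon I$ plus a remainder that does not depend on $g$.

Let $\mathcal D_m$, $m\ge0$, be nested partitions of $\mathbb R^d$ into cubes of side $r_m=2^mh$. Write $w_R$ for the Lebesgue average of a function $w$ over a cube $R$. Write $\bar w_m$ for the function that equals $w_R$ on each $R\in\mathcal D_m$. For $Q\in\mathcal D_0$, put

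$$
\|w\|_{l,Q}=\max_{|\alpha|\le l}h^{|\alpha|}\sup_Q|\partial^\alpha w|.
$$

Let $\mathcal G=\{v_1,\dots,v_d,h\partial_1u,\dots,h\partial_du\}$. The transforms $\mathcal FK_j$ decay faster than any power. The Sobolev embedding on each cube and Plancherel's theorem therefore give

$$
\sum_{Q\in\mathcal D_0}h^d\|w\|_{l,Q}^2\le C_l,\qquad w\in\mathcal G,\ l\ge0. \tag{13}
$$

By (10), $h\partial_ju(\mathbf y)=\int\psi_0(z)v_j(\mathbf y+hz\mathbf e_j)\,dz$. Change variables and apply (4) with $\varepsilon=1$ to get

$$
\int f|w|\le CI+Ch^\sigma,\qquad w\in\mathcal G. \tag{14}
$$

*Step 3: The bias.* By (11),

$$
g-u=\sum_{j=1}^d\int\psi_j(\mathbf z)v_j(\cdot+h\mathbf z)\,d\mathbf z+g^\sharp,
$$

where $\|g^\sharp\|\le1$ and $\mathcal Fg^\sharp$ vanishes on $|\mathbf t|\le1/h$. Thus $|\langle f,g^\sharp\rangle|\le Lh^\sigma$. Since $\int\psi_j=0$, the inner product of $f$ with the $j$th summand equals

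$$
\int\psi_j(\mathbf z)\int\{f(\mathbf y-h\mathbf z)-f(\mathbf y)\}v_j(\mathbf y)\,d\mathbf y\,d\mathbf z.
$$

Condition (4) now yields

$$
\langle f,g-u\rangle\le C\varepsilon I+C_\varepsilon h^\sigma. \tag{15}
$$

*Step 4: Where $f$ is far below its local average.* Jensen's inequality and (4) give

$$
\|(\bar f_m-2f)_+\|^2\le r_m^{-d}\int_{|\mathbf z|\le\sqrt d\,r_m}\|(f(\cdot+\mathbf z)-2f)_+\|^2d\mathbf z\le Cr_m^{2\sigma}. \tag{16}
$$

Let $\theta_R$ be the fraction of the volume of $R$ on which $f<f_R/4$. By (16),

$$
\sum_{R\in\mathcal D_m}|R|f_R^2\theta_R\le Cr_m^{2\sigma}. \tag{17}
$$

If $\sigma>d/2$, we have the stronger bound

$$
\sum_{R\in\mathcal D_m:\ \theta_R>0}|R|f_R^2\le Cr_m^{2\sigma}. \tag{18}
$$

To see this, use the Bramble–Hilbert lemma for real $\sigma$ (Dupont and Scott, 1980) and the Sobolev embedding. They provide polynomials $p_R$ of degree less than $\sigma$ such that $e_R=\|f-p_R\|_{L^\infty(R)}$ satisfies

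$$
\sum_{R\in\mathcal D_m}|R|e_R^2\le Cr_m^{2\sigma}\|f\|_{H^\sigma}^2.
$$

This handles the cubes with $e_R>f_R/100$.

On any other cube, $\int_R|p_R|\le2f_R|R|$. Equivalence of norms on polynomials then gives $|\nabla p_R|\le Cf_R/r_m$ on $R$. If $\theta_R>0$, then $p_R\le0.26f_R$ at some point of $R$. Consequently $f\le f_R/3$ on a fixed positive fraction of $R$, and $|R|f_R^2\le C\int_R(f_R-2f)_+^2$. Together with (16), this proves (18).

For $r_m\le1$, the cubes of $\mathcal D_m$ that meet $[-a,a]^d$ have total volume at most $Ca^d$. The remaining cubes have total probability at most $\pi_a$. Apply the Cauchy–Schwarz inequality to the former. Use (18) when $\beta=0$, and use (17) with $\min(1,x)\le\sqrt x$ when $\beta=1$. This gives

$$
\sum_{R\in\mathcal D_m}P(R)\min(1,4^m\theta_R)\le\pi_a+Ca^{d/2}2^{\beta m}r_m^\sigma. \tag{19}
$$

The same division of the cubes gives

$$
\sum_{Q\in\mathcal D_0}\min\{1,nP(Q)\}\le Ca^dh^{-d}+n\pi_a. \tag{20}
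$$

*Step 5: Fluctuations within the smallest cubes.* For $Q\in\mathcal D_0$, let $U_Q$ be the supremum of $|\Gamma(w1_Q)|$ over functions on $Q$ that are bounded by $1$ and have Lipschitz constant at most $1/h$. Then

$$
\Gamma(v)+\Gamma(u-\bar u_0)\le C\sum_{w\in\mathcal G}\sum_{Q\in\mathcal D_0}U_Q\|w\|_{1,Q}. \tag{21}
$$

Put $l=1+(d+1)(2d+1)$ and $N=nP(Q)$. We claim that there are random variables $E_Q\ge0$, not depending on $w$, such that for all smooth $w$,

$$
U_Q\|w\|_{1,Q}\le\varepsilon\int_Qf_Q|w|+E_Q\|w\|_{l,Q},\qquad \mathrm EE_Q^2\le C_\varepsilon n^{-2}\min(1,N). \tag{22}
$$

If $N<1$, take $E_Q=U_Q$, which is at most $P(Q)+P_n(Q)$.

Suppose that $N\ge1$, and put $\omega=U_Q/P(Q)$. Divide $Q$ into $\mu^d$ equal subcubes $Q'$. Then

$$
U_Q\le\sum_{Q'}|\Gamma(Q')|+C\mu^{-1}\{P(Q)+P_n(Q)\}.
$$

By Rosenthal's inequality, each fixed moment norm of $\omega$ is at most $C(\mu^dN^{-1/2}+\mu^{-1})$. Choosing $\mu=\lceil N^{1/(2d+2)}\rceil$ gives $\mathrm E\omega^{4d+4}\le CN^{-2}$.

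For $0<\rho\le1$, Taylor's theorem on subcubes of side $\rho h$ and equivalence of norms on polynomials give

$$
\|w\|_{1,Q}\le C_1\Big(\rho^{-d-1}h^{-d}\int_Q|w|+\rho^{l-1}\|w\|_{l,Q}\Big).
$$

If $0<C_1\omega\le\varepsilon$, take $\rho^{d+1}=C_1\omega/\varepsilon$. Otherwise use $\|w\|_{1,Q}\le\|w\|_{l,Q}$. In both cases the first part of (22) holds with $E_Q=C_\varepsilon P(Q)\omega^{2d+2}$. The moment bound for $\omega$ gives the second part.

Sum (22) over $Q$ and insert the result in (21). By (16), $\int\bar f_0|w|\le2\int f|w|+Ch^\sigma$ for $w\in\mathcal G$. Using (13), (14) and (20), we obtain

$$
\Gamma(v)+\Gamma(u-\bar u_0)\le C\varepsilon I+Ch^\sigma+CY_0, \tag{23}
$$

where $Y_0^2=h^{-d}\sum_QE_Q^2$ satisfies $\mathrm EY_0^2\le C_\varepsilon(a^d\eta^2+\eta\pi_a)$.

*Step 6: Fluctuations between cubes.* Write

$$
\Gamma(\bar u_0)=\Gamma(\bar u_M)+\sum_{m=1}^M\Gamma(\bar u_{m-1}-\bar u_m).
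$$

The first term is at most $Y_*=\{r_M^{-d}\sum_{R\in\mathcal D_M}\Gamma(R)^2\}^{1/2}$, and $\mathrm EY_*^2\le2^{-Md}\eta$.

For $R\in\mathcal D_m$, $m\ge1$, let $R'$ run over its $2^d$ children. Put

$$
\xi_R=\sum_{R'}|\Gamma(R')|,\qquad \delta_R=\max_{R'}|u_{R'}-u_R|.
$$

Then $\Gamma(\bar u_{m-1}-\bar u_m)\le\sum_R\xi_R\delta_R$. Cubes with $P(R)=0$ contribute nothing, almost surely.

We have two bounds for $\delta_R$. The first is

$$
\delta_R\le C|R|^{-1/2}\|u\|_{L^2(R)}.
$$

For the second, use the $L^1$ Poincaré inequality and split $R$ according to whether $f\ge f_R/4$:

$$
\delta_R\le\frac{C2^m}{|R|}\int_R|h\nabla u|
\le\frac{C2^m}{P(R)}\int_Rf|h\nabla u|+C\Big(\frac{4^m\theta_R}{|R|}\Big)^{1/2}\|h\nabla u\|_{L^2(R)}.
$$

Use the second bound when both $\xi_R\le\varepsilon2^{-3m/2}P(R)$ and $4^m\theta_R\le1$. Use the first bound otherwise. The Cauchy–Schwarz inequality and (14) give

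$$
\sum_{R\in\mathcal D_m}\xi_R\delta_R\le C\varepsilon2^{-m/2}(I+h^\sigma)+CY_m, \tag{24}
$$

where

$$
Y_m^2=r_m^{-d}\sum_{R\in\mathcal D_m}\xi_R^2\Big[1\{\xi_R>\varepsilon2^{-3m/2}P(R)\}+\min(1,4^m\theta_R)\Big].
$$

Binomial moments give $\mathrm E\xi_R^2\le CP(R)/n$. When $nP(R)\ge1$, they also give $\mathrm E\xi_R^4\le CP(R)^2/n^2$. Hence, whatever the value of $nP(R)$,

$$
\mathrm E\big[\xi_R^21\{\xi_R>\varepsilon2^{-3m/2}P(R)\}\big]\le C_\varepsilon\min\{P(R)/n,\ 8^m/n^2\}.
$$

Use the second entry of this minimum for the at most $Ca^dr_m^{-d}$ cubes that meet $[-a,a]^d$, and the first entry for the rest. Together with (19), this yields

$$
\mathrm EY_m^2\le C_\varepsilon\big\{a^d\eta^22^{m(3-2d)}+\eta\pi_a2^{-md}+a^{d/2}\eta h^\sigma2^{m(\sigma+\beta-d)}\big\}. \tag{25}
$$

*Step 7: Conclusion.* By (15), (23) and (24), the expression inside the supremum in (12) is at most

$$
(C\varepsilon-1)I+C_\varepsilon h^\sigma+Y_*+C\sum_{m=0}^MY_m.
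$$

Here $C$ does not depend on $M$, since $\sum_m2^{-m/2}<\infty$. Choose $\varepsilon$ so that $C\varepsilon\le1$. The first term is then nonpositive, and the others do not depend on $g$. Minkowski's inequality, (25) and the bounds for $Y_0$ and $Y_*$ give (5). ∎

### Proof of Lemma 3

Consider points $\mathbf y_1,\dots,\mathbf y_N\in[0,1]^d$ and vectors $\mathbf b_1,\dots,\mathbf b_N\in\mathcal B$. We claim that there are $\mathbf b_i^*\in\mathcal V$ such that, for all smooth $\mathbf w:[0,1]^d\to\mathbb R^d$,

$$
\Big|\sum_{i=1}^N(\mathbf b_i^*-\mathbf b_i)\cdot\mathbf w(\mathbf y_i)\Big|\le C\max_j\|w_j\|_{C^{d+1}}, \tag{26}
$$

where $C$ depends only on $d$.

Let $\mathcal P_m$ be the space of $\mathbb R^d$-valued functions that are polynomials of degree at most $d$ on each dyadic subcube of side $2^{-m}$. Its dimension is $c_d2^{md}$. Choose $m_0$ with $N\le c_d2^{m_0d}$, and set $\mathbf b_i^{(m_0)}=\mathbf b_i$.

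For $m=m_0-1,\dots,0$, consider the nonempty polytope of all $(\mathbf b_i')\in\mathcal B^N$ that satisfy:

- $\mathbf b_i'=\mathbf b_i^{(m+1)}$ whenever $\mathbf b_i^{(m+1)}\in\mathcal V$;
- $\sum_i(\mathbf b_i'-\mathbf b_i^{(m+1)})\cdot\mathbf p(\mathbf y_i)=0$ for all $\mathbf p\in\mathcal P_m$.

Let $(\mathbf b_i^{(m)})$ be an extreme point of this polytope. At most $c_d2^{md}$ of its entries lie outside $\mathcal V$. Indeed, each such entry can move both ways along some segment in $\mathcal B$. If there were more such entries than linear constraints, a nonzero combination of these moves would preserve the constraints, contradicting extremality.

Stage $m$ therefore changes at most $c_d2^{(m+1)d}$ entries. By Taylor's theorem, $\mathbf w$ is uniformly within $C2^{-m(d+1)}\max_j\|w_j\|_{C^{d+1}}$ of $\mathcal P_m$. So stage $m$ changes $\sum_i\mathbf b_i\cdot\mathbf w(\mathbf y_i)$ by at most $C2^{-m}\max_j\|w_j\|_{C^{d+1}}$. Sum over $m$, and finally replace the at most $c_d$ remaining entries by arbitrary elements of $\mathcal V$. This proves (26).

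Apply (26), after rescaling, to the coefficients of $f^\dagger$ in each cube $Q\in\mathcal D_0$. This produces a skew KDE $f^*$ with slant vectors in $\mathcal V$. Let $N_0$ be the number of cubes that contain an observation. The bounds (13) and (20) do not use $(A_\sigma)$. For $\|g\|\le1$, (13) gives

$$
|\langle f^*-f^\dagger,g\rangle|\le\frac Cn\sum_{Q:\,P_n(Q)>0}\max_j\|v_j\|_{d+1,Q}\le\frac Cn\,(h^{-d}N_0)^{1/2}.
$$

Thus $\|\hat f_h-f^\dagger\|^2\le\|f^*-f^\dagger\|^2\le Cn^{-2}h^{-d}N_0$. Since $\mathrm EN_0$ is at most the left side of (20), the lemma follows. ∎

### Proof of Theorem 1

Projection onto a closed convex set does not increase distances. Therefore

$$
\|\hat f_h-f\|\le\|\tilde f-f\|+\operatorname{dist}(f,\mathcal C)+\|\hat f_h-f^\dagger\|. \tag{27}
$$

By Minkowski's inequality and Lemma 3, it remains to simplify (5). Choose $M$ with $1/2<2^Mh\le1$, so that $2^{-Md}\eta\le C/n$.

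The first terms in the sum in (5) add up to at most $Ca^{d/2}\eta$ if $d\ge2$. If $d=1$, they add up to at most $Ca^{1/2}n^{-1}h^{-3/2}\le C(a/n)^{1/2}$.

For the second terms, suppose first that $\sigma<d$. Then $\sigma+\beta<d$, because $\beta=1$ forces $1<\sigma\le d/2$ and hence $d>2$. Their sum is at most

$$
C(a^{d/2}\eta h^\sigma)^{1/2}\le C(h^\sigma+a^{d/2}\eta).
$$

If $\sigma>d$, then $\beta=0$, and their sum is at most $C(a^{d/2}\eta h^d)^{1/2}\le C(a^d/n)^{1/2}$. ∎

### Proof of Corollary 1

A finite normal mixture lies in every $H^\sigma$ and satisfies $|\nabla\log f(\mathbf x)|\le C(1+|\mathbf x|)$. Hence, for some $c_\varepsilon>0$, the function inside the norm in (4) vanishes whenever $|\mathbf z|\le c_\varepsilon$ and $|\mathbf x|\le c_\varepsilon/|\mathbf z|$. The normal tails make the remaining contribution $O(|\mathbf z|^\sigma)$. Thus $(A_\sigma)$ holds for every $\sigma$.

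Take $\sigma=d+1/2$ and $a=\Omega$ in Theorem 1. Then $h^{2\sigma}$, $\eta^2$ and $\eta\pi_a$ are all $O(1/n)$. By Plancherel's theorem, the pilot has MISE at most

$$
C\Omega^d/n+\int_{|\mathbf t|>\Omega}|\mathcal Ff|^2=O\big(n^{-1}(\log n)^{d/2}\big).
$$

The result follows. ∎

### Proof of Lemma 4

*(i)* Daniels (1945) proved that $\Pr\{\sup_tF_n(t)/F(t)\ge x\}=1/x$ for $x\ge1$, where $F_n$ is the empirical distribution function of a sample from a continuous $F$. Under $f_\tau$, we have $P(|X_j|\le t)\le Ct^3$ for all $t\ge0$. Hence, with probability at least $3/4$,

$$
P_n(|X_j|\le t)\le C_0t^3\qquad\text{for all }t\ge0\text{ and all }j. \tag{28}
$$

The rest of the argument is deterministic on this event. By symmetry, assume that $h:=\bar h=h_1$.

If $h>8k(0)$, then $\int_{[-1,1]^d}\hat f\le4k(0)/h<1/2$. Since $f$ has mass one on this cube, $\|\hat f-f\|^2\ge2^{-d-2}$.

Now let $h\le8k(0)$. Define the measure $\mu=(nh^3)^{-1}\sum_i\delta_{X_{i1}/h}$ on $\mathbb R$. By (28), $\mu([-t,t])\le C_0t^3$. Put

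$$
G(x)=h^{-2}\int_{[-1,1]^{d-1}}\hat f(hx,\mathbf x')\,d\mathbf x'=\frac1{nh^3}\sum_{i=1}^n\omega_i\,\kappa_{\lambda_{i1}}(x-X_{i1}/h).
$$

The weights $\omega_i$ lie in $[0,1]$ and do not depend on $x$. Fix a constant $\delta\le\min\{1,1/(64k(0))\}$, so that $h\delta\le1/8$. By the Cauchy–Schwarz inequality, $e(x)=G(x)-(1-\tau)x^2$ satisfies

$$
h^5\int_0^\delta e(x)^2dx\le2^{d-1}\|\hat f-f\|^2. \tag{29}
$$

Let $x,x'\in[0,\delta]$, and split the sum defining $G(x)$ according to $y=X_{i1}/h$.

- The points with $|y|\le2\delta$ contribute at most $16k(0)C_0\delta^3$. Choose $\delta$ so small that this is at most $\delta^2/48$.
- The points with $|y|>A\ge2$ contribute at most $2\int_{|y|>A}k(|y|-1)\,\mu(dy)$. Since $k(t)=o(|t|^{-3})$ with a polynomial margin, a large constant $A$ makes this at most $\delta^2/48$.
- For $2\delta\le|y|\le A$, put $\zeta=\delta^2/(48C_0A^3)$. There is a constant $B$ such that
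$$
\kappa_\lambda(x-y)\le\zeta+B\kappa_\lambda(x'-y)\qquad\text{for all }\lambda\in[-\infty,\infty]. \tag{30}
$$

To prove (30), note that $\kappa_\lambda(z)$ is continuous on $[-\infty,\infty]\times(\mathbb R\setminus\{0\})$. It vanishes there only if $\lambda$ is infinite and $z$ has the opposite sign. The numbers $x-y$ and $x'-y$ have the same sign. So $\kappa_\lambda(x'-y)$ is positive, and therefore bounded away from zero, on the compact set of $(\lambda,x,x',y)$ where $\kappa_\lambda(x-y)\ge\zeta$. This gives (30).

Adding the three contributions, we obtain

$$
G(x)\le\delta^2/16+BG(x').
$$

Choose $\delta'\in(0,\delta]$ with $B\delta'^2\le\delta^2/32$. For $x\in[\delta/2,\delta]$ we have $(1-\tau)x^2\ge\delta^2/8$. Hence, for such $x$ and all $x'\in[0,\delta']$,

$$
|e(x)|+B|e(x')|\ge\delta^2/32.
$$

Averaging over $x$ and $x'$ shows that $\int_0^\delta e^2$ is bounded below by a positive constant. Now (29) proves (i).

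*(ii)* Let $N$ be the number of observations in $[1/2,3/4]^d$. It is binomial with mean $n\tau=c_*h_*^{-d}$. Once $c_*$ is fixed, choose $h_0\le1/4$ so that this mean is at least $16$. Chebyshev's inequality then gives $N\ge n\tau/2$ with probability at least $3/4$.

Let $U=[1/4,1]^d$. Whatever its slants, the kernel attached to one of these $N$ observations puts mass $(\int_{-1}^1k)^d$ on the box $\prod_j[X_{ij}-h_j,X_{ij}+h_j]\subset U$. Its squared $L^2(U)$ norm is therefore at least $c_1h_*^{-d}$, where $c_1>0$ depends only on $d$ and $\nu$. All cross terms are nonnegative, so

$$
\|\hat f\|_{L^2(U)}\ge\Big(\frac{c_1N}{n^2h_*^d}\Big)^{1/2}\ge\frac{(c_1c_*/2)^{1/2}}{nh_*^d},
\qquad\text{whereas}\qquad
\|f\|_{L^2(U)}=\frac{c_*\|p_1\|}{nh_*^d}.
$$

Fix $c_*$ so small that the first bound is at least twice the second. The triangle inequality proves (ii). ∎

### Proof of Theorem 2

*Lower bounds.* Both $R_n^{\rm sk}(h)$ and $R_n^{\rm sk}$ are at least $R_n$, whose order is given by (6).

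For (a), Lemma 4(i) gives the term $h^5$. Lemma 4(ii) with $h_*=h$ gives the term $(nh^d)^{-2}$ when $h\le h_0$. When $h>h_0$, this term is at most $1\le Ch^5$.

For (b), take $h_*=n^{-2/(2d+5)}$ and $\tau=c_*/(nh_*^d)$. Then $h_*^5=(nh_*^d)^{-2}=n^{-10/(2d+5)}$. For large $n$, both events of Lemma 4 hold with probability at least $1/2$. On their intersection, every skew KDE has squared error at least $cn^{-10/(2d+5)}$, whether $\bar h>h_*$ or $\bar h\le h_*$.

*Upper bounds for $s>5/2$.* By Lemma 1, $(A_{5/2})$ holds uniformly on $\Sigma(s,L)$. Apply Theorem 1 with $a=1$, so that $\pi_a=0$, and with a pilot whose maximal MISE is $(1+o(1))R_n$. This gives

$$
\sup_{f\in\Sigma(s,L)}\{\operatorname{MISE}\hat f_h\}^{1/2}\le(1+o(1))R_n^{1/2}+C\{h^5+(nh^d)^{-2}+n^{-1}\}^{1/2}.
$$

Since $n^{-1}=o(R_n)$, this proves (a). Taking $h=n^{-2/(2d+5)}$ proves (b). The inequality $(2d-5)s<5d$ is equivalent to $n^{-10/(2d+5)}=o(n^{-2s/(2s+d)})$, so (c) follows as well.

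*Upper bounds for $s\le5/2$.* In this range $(2d-5)s<5d$ always holds, so it suffices to prove (c). Put $\rho=n^{-1/(2s+d)}$. For a small fixed $\gamma\in(0,1)$, take

$$
\sigma=s(1-\gamma/2),\qquad h=\rho^{1+\gamma},\qquad a=1,
$$

and let $M$ be the largest integer with $2^M\le\rho^{-2\gamma}$. By Lemma 1, $(A_\sigma)$ holds uniformly on $\Sigma(s,L)$, and $\nu>\sigma+5/2$. We have $\eta=\rho^{2s-d\gamma}$ and

$$
h^{2\sigma}=\rho^{2s(1+\gamma)(1-\gamma/2)}=o(\rho^{2s}),\qquad 2^{-Md}\eta=O(\rho^{2s+d\gamma})=o(\rho^{2s}).
$$

The sum in (5) has $O(\log n)$ terms. The square of each is $O(\rho^{3s-C\gamma})$, where $C$ depends only on $d$. For $\gamma$ small enough, Lemmas 2 and 3 therefore show that the last two terms in (27) have second moments $o(\rho^{2s})=o(R_n)$, uniformly on $\Sigma(s,L)$. With an asymptotically minimax pilot, (27) gives $R_n^{\rm sk}\le(1+o(1))R_n$. ∎
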